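# Certifying Successive Plans under Model Mismatch: A Data Threshold for Action Chunks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed control sequence can be certified from one-step transitions and a componentwise Lipschitz bound on the model error. A deployed policy needs such a certificate for every action chunk, and every executed chunk supplies new transitions. We ask how many transitions must be collected in advance so that certification against some fixed safety radius continues indefinitely.

We consider noiseless, fully actuated systems with a nonnegative linear nominal model and a state-dependent residual. The planner is deterministic and may choose its samples adaptively. Let $\lambda=1+1/K$ be the worst-case growth rate, and assume that every normalized entry of the Lipschitz matrix is at least a fixed fraction of $\lambda$. For chunks of length $\alpha K\ln K$ and $K\to\infty$, one transition suffices if $\alpha<2$, whereas $K^{\alpha-1+o(1)}$ are necessary and sufficient if $\alpha>2$. The exponent does not depend on the state dimension. The lower bound applies to every sound certifier, and the existing certifier ForeReach attains the upper bounds with suitable planners.

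## 1 Introduction

Policies that emit action chunks commit to several inputs before they react to the state again (Zhao et al. 2023). Huang et al. (2026) study the certification of one such chunk from scarce data. They show that an informative reachable tube requires a restriction on the model error, and that a smoothness restriction still leaves a positive minimum width. Their certifier, ForeReach, uses a componentwise Lipschitz bound. In their experiments, it certifies more plans when observations lie along those plans.

Execution itself produces such observations. One might therefore hope that a tighter certifier, supplied with every executed transition, could operate indefinitely from very little initial data. A lower bound for one chunk does not exclude this, because it does not say whether later tubes shrink or grow.

We determine when this is possible. Let $\lambda=1+1/K$ be the worst-case growth rate, so that errors grow by a constant factor in $K$ steps. A chunk of length $T$ amplifies them by $\Lambda=\lambda^T$. Sampling a grid of unit spacing and radius $\Lambda$ is enough for indefinite operation, but this takes on the order of $\Lambda^n$ samples in dimension $n$.

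Under the assumptions of Section 2, and for large $K$, our contributions are as follows.

- Once $\Lambda\gtrsim K^2\ln^4K$, every deterministic planner and sound certifier need $\Omega(\Lambda/(K\ln^3\Lambda))$ prior samples. With fewer, a single time-invariant residual forces tube widths to grow exponentially in the number of chunks.
- If $\Lambda\lesssim K^2$, one prior sample suffices. Otherwise, $(\Lambda/K)^{1+o(1)}$ adaptively chosen samples suffice.
- Both upper bounds hold with ForeReach unchanged. A tighter certifier can therefore improve neither the sample exponent nor the leading term $2K\ln K$ of the longest chunk sustainable from one sample.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $B(z,w)$ for the closed cube of center $z$ and radius $w$. The oscillation $\operatorname{osc}$ of a vector or function is its maximum minus its minimum. The all-ones vector is $\mathbf 1$. Absolute values and inequalities of vectors and matrices are entrywise.

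### 2.2 Problem Setup

**Dynamics and declaration.** States and inputs lie in $\mathbb R^n$, and

$$x_{t+1}=F(x_t)+u_t,\qquad F(x)=Mx+r(x).$$

The nominal matrix $M\ge0$ is known and may be zero. A residual $r$ is *admissible* if $|r(x)-r(x')|\le L|x-x'|$ for all $x,x'\in\mathbb R^n$. The supplied matrix $L$ has positive entries.

Let $W=M+L$ have spectral radius $\lambda>1$. After rescaling the coordinates by the Perron vector of $W$, the matrix $\Pi=W/\lambda$ is row-stochastic. In these coordinates, fix $\kappa\in(0,1/2]$ such that

$$L_{k\ell}\ge\kappa\lambda\quad\text{for all }k,\ell .$$

Then $n\le1/\kappa$. Set $K=1/(\lambda-1)$ and $\Lambda=\lambda^T$. The constants $c,C,K_0$, and those implicit in $O(\cdot)$, depend only on $\kappa$. A basic example is $M=0$ and $L=\lambda\Pi$ with a fixed positive stochastic matrix $\Pi$.

The stationary distribution $\nu$ of $\Pi$ has entries at least $\kappa$. Multiplication by $\Pi$ contracts oscillation by the factor $1-\kappa$, so

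$$\|\Pi^iv-(\nu^\top v)\mathbf 1\|\le(1-\kappa)^i\operatorname{osc}v. \tag{1}$$

The initial set $\mathcal X_0$ is compact with nonempty interior. By scaling, we assume $\mathcal X_0\subseteq B(0,1)$.

**Observations and planning.** A *protocol* first evaluates $F$ exactly at $N$ states, each chosen using the earlier outcomes. These are its *prior samples*. The initial state $x_0\in\mathcal X_0$ is then revealed. At each time $qT$, $q\ge0$, the protocol chooses the next $T$ inputs as a deterministic function of everything observed so far. Every executed transition joins the data. A state is *sampled* once its $F$-value has been observed.

**Certification task.** A tube for a chunk is *sound* if it contains the trajectory from the current state for every admissible residual consistent with the data. A protocol and certifier *sustain* $T$ if, for some $R<\infty$, every chunk receives a sound tube avoiding $\{\|x\|_2\ge R\}$. The same $R$ must serve all admissible $r$ and all $x_0\in\mathcal X_0$.

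Let $N_\star(T)$ be the least $N$ for which $T$ can be sustained. All constant residuals are admissible, so $N_\star(T)\ge1$.

## 3 Information Limits under Repeated Execution

Suppose a chunk starts at distance $\delta$ from the data, and the dynamics expand at nearly the rate $\lambda$. A bump of slope about $1/T$ preserves this expansion up to a constant factor over the chunk. It moves the next state by about $\delta/T$ and the terminal state by about $\Lambda\delta/T$. If only about $N+T$ observations matter, some terminal state is at distance roughly $\Lambda\delta/(T(N+T))$ from all of them. When this exceeds $2\delta$, the construction can be repeated.

The proof must address two difficulties. Observations made during the chunk move together with the terminal state. The planner can also make distant excursions to place samples where they will be useful many chunks later. Together, these cost only logarithmic factors.

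**Theorem 1 (Growing width under repeated execution).** *There is an absolute constant $C_*$ with the following property. Suppose $N\ge1$, $T\ge\max\{4,1/\kappa\}$, and*

$$\Lambda\ge C_*\,T\,(N+T)\ln^2(N+T). \tag{2}$$

*For every protocol with $N$ prior samples, there are an admissible residual, a state $x_0\in\mathcal X_0$, and $\delta_0>0$ such that the trajectory is unbounded and every sound tube for chunk $q$ has terminal diameter at least $2^q\delta_0$.*

The proof is in Appendix A.

## 4 Method

The residual in Theorem 1 is nearly affine and nearly saturates the declaration. Our planners exploit any observed departure from this form.

Call a matrix $A$ *extremal* if $|A|=W$. The *defect* of a compact set $S$ is

$$D(S)=\min_{A\text{ extremal}}\ \max_k\ \operatorname*{osc}_{x\in S}\,(F(x)-Ax)_k .$$

It is at most $2\lambda\operatorname{diam}S$. A minimizing $A$ satisfies

$$\|F(x)-F(x')-A(x-x')\|\le D(S)\qquad(x,x'\in S). \tag{3}$$

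A relative defect of order $1/K$ already yields a box that is invariant under a constant input. Set $C_0=2^{n+4}/\kappa$.

**Proposition 1 (Invariant box from a defect).** *Let $K\ge4/\kappa^2$, let $S$ be a finite set of sampled states, and let the current state be within $\delta$ of some sampled state. If*

$$K\,D(S)>C_0\max\{\operatorname{diam}S,\delta\}, \tag{4}$$

*then the data determine an open-loop input sequence that keeps all later states within $KD(S)$ of the convex hull of $S$.*

**Planning from one sample.** The planner cancels a prediction of $F$ at the first step of each chunk and then holds the input constant. Unless (4) holds, a prediction error $E$ leaves the terminal state within $O(\Lambda E/K)$ of a state just visited. Applying (4) again at this smaller scale bounds the next prediction error by $O(\Lambda E/K^2)$.

**Planning from many samples.** Long products of extremal matrices are close to rank one. Unless (4) holds, the possible terminal states therefore have an almost one-dimensional cover. Samples at the vertices of each covering cube determine $F$ throughout that cube to relative accuracy $O(1/K)$.

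Call a protocol *bounded* if its sampled states, its trajectory, and the vectors $u_t+F(0)$ are bounded uniformly over $r$ and $x_0$.

**Theorem 2 (Sufficient data).** *There are $c,C,K_0>0$ such that the following hold for $K\ge K_0$.*

1. *If $\Lambda\le cK^2$, there is a bounded protocol with one prior sample.*
2. *If $\Lambda>cK^2$, there is a bounded protocol with at most $(\Lambda/K)^{1+C/\ln K}$ prior samples.*

*Either protocol sustains $T$ with ForeReach as its certifier, given a sufficiently large certification domain.*

**Corollary 1 (Data threshold).** *For suitable constants and $K\ge K_0$, we have $N_\star(T)=1$ if $\Lambda\le cK^2$, and*

$$\frac{c\,\Lambda}{K\ln^3\Lambda}\le N_\star(T)\le\Big(\frac{\Lambda}{K}\Big)^{1+C/\ln K}\qquad\text{if }\Lambda\ge CK^2\ln^4K .$$

*In particular, fix $\kappa$ and $\alpha>0$, and let $T=\lfloor\alpha K\ln K\rfloor$. As $K\to\infty$, eventually $N_\star(T)=1$ if $\alpha<2$, while $N_\star(T)=K^{\alpha-1+o(1)}$ if $\alpha>2$. For any budget $1\le N\le K$, the longest sustainable chunk has length $2K\ln K+O(K\ln\ln K)$.*

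The proofs are in Appendices B and C.

## 5 Related Work

**Certification from one-step data.** The data model, the componentwise declaration, and ForeReach are from Huang et al. (2026), whose envelopes build on Milanese and Novara (2004). Their lower bounds hide one bump from one dataset. Theorem 1 uses such bumps against a dataset that grows under the planner's control.

**Limits of feedback.** The closest antecedent is Xie and Guo (2000). They show that $3/2+\sqrt2$ is the critical Lipschitz constant for stabilizing an unknown scalar system with feedback at every step. We borrow their idea of constructing the unknown function along the closed-loop trajectory. Later work treats higher-order systems (Zhang and Guo 2002), sampled-data feedback for scalar continuous-time systems (Xue and Guo 2002), networks (Li and Shi 2018), and coupled vector systems (Liu 2026). These papers ask how much uncertainty feedback can tolerate. Our question is how much prior data compensates for committing to a chunk.

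**Information limits.** Dietrich et al. (2025) and Liu et al. (2026) give sample requirements for reachability that are exponential in the dimension. They concern the estimation of a given reachable set. Our planner also chooses the set that is reached, and the positive componentwise declaration leaves only one expanding direction when $K$ is large.

**Numerical tools.** Our predictor uses an annihilating polynomial, as in polynomial extrapolation (Cabay and Jackson 1976). Our covering procedure resembles the subdivision algorithm of Dellnitz and Hohmann (1997).

## 6 Conclusion

In this model, executed transitions can replace prior data for chunks of up to about $2K\ln K$ steps. Beyond that length, the required number of samples jumps from one to roughly $K$ and then grows as $(\lambda^T/K)^{1+o(1)}$, however tight the certifier is.

The lower bound covers every deterministic policy, including learned ones. The upper bounds use designed chunks, exact observations, and unconstrained actuation in every coordinate. They do not minimize the safety radius, and their constants grow rapidly with the dimension. They also require $K$ to be large relative to $\kappa$, which excludes a very small residual on a nominal integrator. We leave that regime, nonadaptive sampling, and the remaining lower-order factors open.

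## Appendix A: Proof of the Width Bound

**Reduction to one coordinate.** Put $\varepsilon=\lambda/T$. For an $\varepsilon$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$, define

$$r_\varphi(x)=Lx+\big(\varphi(\nu^\top x)-\varepsilon\nu^\top x\big)\mathbf 1 .$$

The $k$th coordinate of $r_\varphi(x)-r_\varphi(x')$ is $\sum_\ell(L_{k\ell}-s\nu_\ell)(x_\ell-x'_\ell)$ for some $s\in[0,2\varepsilon]$. Since $\varepsilon\le\kappa\lambda\le L_{k\ell}$, this residual is admissible. The projection $y_t=\nu^\top x_t$ obeys

$$y_{t+1}=(\lambda-\varepsilon)y_t+\varphi(y_t)+\nu^\top u_t. \tag{5}$$

The right side has slope at least $\mu:=\lambda(1-2/T)$ in $y_t$.

Answer the prior samples using $\varphi=0$, and let $g(y)$ be the distance from $y$ to the set of their projections. Choose $x_0\in\mathcal X_0$ with $g(y_0)>0$, and set $\delta_0=g(y_0)/2$.

**Parameters.** Let $m\ge4$ be the least integer with

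$$\Gamma:=2^m\ge16m(m+1)T^2(N+T).$$

Then $m$ is at most an absolute multiple of $\ln(N+T)$. For large $C_*$, condition (2) gives $\Lambda\ge128m(m+1)T(N+T)$. Set $a=\varepsilon/(m+1)$ and $Q=4m(N+T)$. Using $(1-2/T)^T\ge1/16$, we obtain

$$\mu^T\ge T,\qquad \mu^{T-1}a\ge2Q,\qquad a\Gamma\ge4QT,\qquad \Gamma\ge4Q\ge8T. \tag{6}$$

**Induction hypothesis.** A *tent* is a function $\theta a(\rho-|y-z|)_+$ with $\theta\in[0,1]$. By its support we mean the open interval $(z-\rho,z+\rho)$. Each chunk adds at most one tent to $\varphi$. That tent vanishes at the projections of all previously sampled states, so it changes no earlier observation or decision.

We maintain the following conditions.

- (a) $\delta_q\ge2\delta_{q-1}$ for $q\ge1$.
- (b) $g\le\Gamma\delta_q$ at $y_0,\dots,y_{qT}$ and on the supports of the tents from chunks before $q$.
- (c) $g(y_{qT})\ge2\delta_q$, and $|y_{qT}-y_t|\ge\delta_q$ for all $t<qT$.
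- (d) The tent from chunk $q$ is supported in $\{g>\delta_q\}$.

Conditions (a)–(c) hold at $q=0$. By (a), (b), and (d), tents from chunks $i$ and $q\ge i+m+1$ have disjoint supports. At most $m+1$ tents overlap at any point, so their sum is $\varepsilon$-Lipschitz.

**Choice of tent.** Suppose the protocol has chosen chunk $q$. Write $\delta=\delta_q$. Let $\bar y_0=y_{qT},\bar y_1,\dots,\bar y_T$ be the projected rollout under the current $\varphi$, and put

$$G=\max\Big\{\tfrac32\Gamma\delta,\ \max_j g(\bar y_j)\Big\},\qquad \delta'=\frac{4G}{3\Gamma}\ge2\delta .$$

We will take $\delta_{q+1}=\delta'$. There are two cases.

*Case 1: $G=\frac32\Gamma\delta$.* Set $j_*=0$ and $\rho=\delta$. Here $\delta'=2\delta$. By (c), a tent of radius $\rho$ at $\bar y_0$ satisfies (d) and vanishes at all earlier states.

*Case 2: $G>\frac32\Gamma\delta$.* The running maximum $G_j=\max\{\Gamma\delta,g(\bar y_0),\dots,g(\bar y_j)\}$ rises from $\Gamma\delta$ to $G$, an increase of more than $G/3$. Set $\rho=G/(3T)$ and choose $j_*\ge1$ with $g(\bar y_{j_*})\ge G_{j_*-1}+\rho$. A tent of radius $\rho$ at $\bar y_{j_*}$ is supported in $\{g>G_{j_*-1}\}$. It therefore satisfies (d) and vanishes at all earlier states.

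If $j_*=T$, add no tent. Since $\rho\ge2\delta'$ by (6), conditions (a)–(c) already hold at $q+1$. From now on, assume $j_*<T$.

**Terminal separation.** Add the chosen tent with parameter $\theta$, and let $y_j(\theta)$, $0\le j\le T$, be the resulting rollout. For $\theta<\theta'$, put $d_j=y_j(\theta')-y_j(\theta)$. The right side of (5) is nondecreasing in $\theta$ and has slope at least $\mu>1$ in $y$. Hence

$$d_j=0\ \ (j\le j_*),\qquad d_{j_*+1}=(\theta'-\theta)a\rho,\qquad d_{j+1}\ge\mu d_j\ge0. \tag{7}$$

Thus $s=y_T(\theta)$ is continuous and strictly increasing in $\theta$. Its range has length at least $\mu^{T-1}a\delta$ in Case 1 and at least $aG/(3T)$ in Case 2. By (6), both are at least $Q\delta'$. We may therefore choose $s$ freely in $I=[\bar y_T,\bar y_T+Q\delta']$.

**Avoiding the data.** We remove three subsets of $I$.

First, remove the values with $|s-y_j(\theta)|<\delta'$ for some $j<T$. By (7), $s-y_j(\theta)$ increases with $s$ at rate at least $1-\mu^{-(T-j)}$. The removed length is at most

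$$2\delta'\sum_{i=1}^T\frac1{1-\mu^{-i}}\le2\delta'\Big(T+\frac{1+\ln T}{\ln\mu}\Big)\le6T\delta',$$

where the last step uses $\mu^T\ge T$.

Second, remove the values with $g(s)<2\delta'$. These have total length at most $4N\delta'$.

Third, remove the values within $\delta'$ of a state $y_t$ with $(q-m)T\le t<qT$. These have total length at most $2mT\delta'$.

Since $6T+4N+2mT<Q$, some $s\in I$ remains. Fix it and the corresponding $\theta$. Every older state, with $t<(q-m)T$, has $g(y_t)\le\Gamma\delta_{q-m}\le\delta'$. It is therefore also at least $\delta'$ from $s$. This proves (c) at $q+1$.

By (7), every state of the chunk has moved by at most $Q\delta'\le G/3$. Also $\rho\le G/3$. Hence $g\le4G/3=\Gamma\delta'$ at the new states and on the new support, which proves (b).

**The limiting residual.** By (a) and (d), the sum of all tents is locally finite. It is $\varepsilon$-Lipschitz and generates the entire constructed history. Since $g(y_{qT})\ge2^{q+1}\delta_0$, the trajectory is unbounded.

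At the start of any chunk $q$, consider the current partial sum with and without a tent at $y_{qT}$ of radius $\delta_q$ and parameter $\theta=1$. Both residuals are admissible and consistent with the data. By (6) and (7), their terminal projections differ by at least $2Q\delta_q\ge2^q\delta_0$. A sound tube contains both terminal states, and $|\nu^\top v|\le\|v\|$. This proves Theorem 1. ∎

## Appendix B: Consequences of the Componentwise Declaration

### B.1 Proof of Proposition 1

**Choice of box.** The rows of an extremal matrix can be chosen independently. Thus there is a row $k$ such that, for every $s\in\{\pm1\}^n$, the function

$$z\mapsto F_k(z)-\sum_\ell s_\ell W_{k\ell}z_\ell$$

has oscillation at least $D(S)$ on $S$. List a maximizer and a minimizer for each $s$, giving $2^{n+1}$ points with repetitions. Let $\bar z$ be their average and $\bar F$ the average of their $F$-values. Put $D'=D(S)/2^{n+1}$.

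Let $e_k$ be the $k$th basis vector and define $\psi=-\sum_{i\ge0}(\Pi^ie_k-\nu_k\mathbf 1)$. By (1), $\|\psi\|\le1/\kappa$ and $(\Pi-I)\psi=e_k-\nu_k\mathbf 1$. Set $h=D'(\frac12K\kappa\mathbf 1+\psi)$. Since $K\ge4/\kappa^2$ and $\nu_k\ge\kappa$,

$$Wh-h=D'\Big(e_k+\big(\tfrac\kappa2-\nu_k\big)\mathbf 1+\tfrac1K\Pi\psi\Big)\le D'e_k. \tag{8}$$

Each $h_\ell$ lies between $K\kappa D'/4$ and $KD'$. By (4), $h_\ell\ge2\max\{\operatorname{diam}S,\delta\}$.

**Invariance.** Suppose $|x-\bar z|\le h$, and choose signs with $s_\ell(x_\ell-\bar z_\ell)\ge0$. Every listed point $z$ has $|z-\bar z|\le h/2$, so

$$|x_\ell-z_\ell|\le h_\ell-s_\ell(z_\ell-\bar z_\ell).$$

Consequently, for every row $j$,

$$F_j(x)\le(Wh)_j+\Big[F_j(z)-\sum_\ell s_\ell W_{j\ell}(z_\ell-\bar z_\ell)\Big].$$

The bracket has average $\bar F_j$ over the list, so its minimum is at most $\bar F_j$. For $j=k$, its oscillation is at least $D(S)$, so its minimum is at most $\bar F_k-D'$. The same argument with $-s$ and a maximum bounds $F_j(x)$ from below. By (8),

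$$|F(x)-\bar F|\le Wh-D'e_k\le h .$$

The box $\{|x-\bar z|\le h\}$ is therefore invariant under the constant input $\bar z-\bar F$.

**Entry.** Let $z'$ be a sampled state within $\delta$ of the current state. The input $\bar z-F(z')$ produces a state within $\lambda\delta\le2\delta$ of $\bar z$, which lies in the box. ∎

### B.2 Cubes and Matrix Products

**Lemma 1.** *A cube and its vertex set have the same defect and the same minimizing matrices.*

*Proof.* For extremal $A$, the function $(F(x)-Ax)_k$ is nonincreasing in $x_\ell$ if $A_{k\ell}>0$ and nondecreasing otherwise. Its extreme values on a cube are attained at vertices. ∎

**Lemma 2.** *There is $\beta=\beta(\kappa)<1$ such that the following hold.*

1. *If $|\bar A|=\Pi$, then $\|\bar A^{j+2}-\bar A^j\|\le C\beta^j$ for all $j\ge0$.*
2. *Any product of $p$ such matrices is within $C(1-\kappa)^{p/2}$ of a matrix of rank at most one and norm at most $n$.*

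*Proof.* For part 1, let $\sigma_{k\ell}$ be the sign of $\bar A_{k\ell}$. Suppose that for some $k,\ell$ the products $\sigma_{kj}\sigma_{j\ell}$ take both signs as $j$ varies. Then row $k$ of $\bar A^2$ has absolute sum at most $1-2\kappa^2$. Hence $\|\bar A^3\|\le1-2\kappa^3$, and the powers decay geometrically.

Otherwise, $\sigma_{kj}\sigma_{j1}=\sigma_{k1}\sigma_{11}$ for all $k,j$. Then $\bar A=\sigma_{11}\Delta\Pi\Delta$ with $\Delta=\operatorname{diag}(\sigma_{k1})$, and the claim follows from (1).

For part 2, assume $n\ge2$. The absolute values of the $2\times2$ minors of $\bar A$ in rows $k,k'$ sum to at most

$$\sum_{\ell\ne\ell'}\Pi_{k\ell}\Pi_{k'\ell'}=1-\sum_\ell\Pi_{k\ell}\Pi_{k'\ell}\le1-\kappa .$$

By the Cauchy–Binet formula, every $2\times2$ minor of the product $H$ has modulus at most $\eta=(1-\kappa)^p$. If $H\ne0$, let $H_{ij}$ be an entry of largest modulus $b\le1$. The rank-one matrix with entries $H_{kj}H_{i\ell}/H_{ij}$ has norm at most $n$. Each of its entries differs from $H_{k\ell}$ by at most $\min\{\eta/b,2b\}\le\sqrt{2\eta}$. ∎

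## Appendix C: Proofs of the Sample Bounds

Both protocols first sample the origin. Replacing $F$ by $F-F(0)$ and $u_t$ by $u_t+F(0)$, we assume $F(0)=0$ in C.1 and C.2. Thus $\|F(x)\|\le\lambda\|x\|$. We choose $c$ first and then take $K_0$ sufficiently large. In particular, $\lambda\le2$ and $cK\ge1$.

### C.1 One Prior Sample

**The planner.** Define the monic polynomial

$$\chi(\zeta)=(\zeta-1)\prod_{A,A'\text{ extremal}}\det(\zeta I-A'A)=\sum_{i=0}^d\chi_i\zeta^i .$$

Its degree depends only on $n$, and its roots have modulus at most $4$. Its coefficients are therefore $O(1)$.

We may assume $T\ge2d$. Otherwise, plan $2dT$ steps at a time and release them in chunks of length $T$, noting that $\lambda^{2dT}\le2^{4d^2}\le cK^2$.

Each chunk is $(-\widehat F,0,\dots,0)$, where $\widehat F$ predicts $F$ at the current state. The first chunk uses $\widehat F=0$. After each chunk, test (4) on all subsets of the sampled states, with $\delta$ the distance from the current state to the data. If the test succeeds, switch permanently to the inputs of Proposition 1.

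If the test fails, denote the states just produced by $x_1,\dots,x_T$, and write $x_{T+1}=F(x_T)$ for the value to be predicted. Put $w_i=x_{T+1-2d+2i}$ for $0\le i\le d$, and use

$$\widehat F=-\sum_{i<d}\chi_iw_i .$$

Let $E_q$ be the norm of the first state produced by chunk $q$. If the states above belong to chunk $q$, then

$$E_{q+1}=\Big\|\sum_{i=0}^d\chi_iw_i\Big\|. \tag{9}$$

**Near returns.** Suppose the test fails after chunk $q$. We claim that

$$\|x_{j+2}-x_j\|\le v_q:=C_1cKE_q\qquad(1\le j\le T-2), \tag{10}$$

with $C_1$ independent of $c$.

Put $h=cK^2E_q$, so that $\|x_j\|\le h$ for $1\le j\le T$. The sampled set $\{0,x_1,\dots,x_{T-1}\}$ has diameter at most $2h$, and $\delta\le h$. By the failure of (4) and by (3), there is an extremal $A$ with

$$x_{j+1}=Ax_j+\xi_j,\qquad\|\xi_j\|\le2C_0h/K\qquad(1\le j<T).$$

The vector $\xi_0:=x_1$ obeys the same bound because $cK\ge1$. Now $x_j=\sum_{i=0}^{j-1}A^i\xi_{j-1-i}$, and

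$$x_{j+2}-x_j=(A^2-\lambda^2I)x_j+(\lambda^2-1)x_j+A\xi_j+\xi_{j+1}.$$

By Lemma 2, $\sum_i\|(A^2-\lambda^2I)A^i\|\le C\sum_i\lambda^{i+2}\beta^i=O(1)$ for large $K$. Each of the four terms is therefore $O(h/K)$, proving (10). In particular, the current state $x_T$ is within $v_q$ of the sampled state $x_{T-2}$.

**Prediction error.** Suppose the test also fails after chunk $q+1$. The sets $S=\{w_0,\dots,w_{d-1}\}$ and $S'=F(S)$ from chunk $q$ are sampled by then. By (10), each has diameter at most $dv_q$. The current state is within $v_{q+1}$ of the data. Both defects are thus at most

$$\bar D=C_0\max\{dv_q,v_{q+1}\}/K .$$

Apply (3) on $S$ and then on $S'$. For some product $H=A'A$ of extremal matrices and some vector $b$,

$$w_{i+1}=Hw_i+b+O(\bar D)\qquad(0\le i<d).$$

Hence $w_i=H^iw_0+\sum_{j<i}H^jb+O(\bar D)$. Since $\chi(1)=0$,

$$\sum_i\chi_i\sum_{j<i}\zeta^j=\frac{\chi(\zeta)}{\zeta-1}.$$

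Both this polynomial and $\chi$ annihilate $H$, by the Cayley–Hamilton theorem. Equation (9) now gives

$$E_{q+1}\le C\bar D\le C_2c\max\{E_q,E_{q+1}\},$$

with $C_2$ independent of $c$. Taking $c=1/(2C_2)$ yields $E_{q+1}\le E_q/2$.

**Boundedness.** We have $E_0\le\lambda$, so $E_q\le\lambda$ for every chunk followed by a failed test. If the first successful test follows chunk $q+1$, then (9) gives $E_{q+1}=O(\Lambda)$ directly. All states and inputs up to the switch are therefore $O(\Lambda^2)$. After the switch, Proposition 1 and $D(S)\le2\lambda\operatorname{diam}S$ bound the states uniformly, and hence also the inputs. This proves part 1 of Theorem 2. ∎

### C.2 Adaptive Prior Samples

**Inspection.** Set $\tau=2C_0/K$ and $h=\tau\Lambda$. For large $K$, we have $\sqrt K\le h\le\Lambda$.

To *inspect* a cube $B(z,w)$ with $w\ge1$, sample its center and vertices. If the vertex defect exceeds $\tau w$, then (4) holds with $\delta=1$. Every initial state is within $1$ of the origin, so we stop sampling and use Proposition 1.

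We may therefore assume that this never happens. By Lemma 1, each inspection then supplies an extremal $A$ with

$$\|F(x)-F(z)-A(x-z)\|\le\tau w\qquad(x\in B(z,w)). \tag{11}$$

**Refinement.** Let $p=\lceil2\kappa^{-1}\ln K\rceil$. Then $(1-\kappa)^{p/2}\le1/K$, and $\lambda^p\le2$ for large $K$. Let $w\ge1$ and $K^{-1/2}\le\gamma\le1$. We claim that $p$ inspections produce a cover of $F^p(B(z,w))$ by at most $6n/\gamma$ cubes of radius $\gamma w$.

Set $z_0=z$ and $z_{i+1}=F(z_i)$, and inspect $B(z_i,2w)$ for $0\le i<p$. For $x\in B(z,w)$, the point $F^i(x)$ lies in the $i$th of these cubes. Iterating (11) gives

$$F^p(x)=z_p+A_{p-1}\cdots A_0(x-z)+O(pw/K).$$

By Lemma 2, the product is within $O(1/K)$ of a known matrix of rank at most one and norm at most $2n$. Thus $F^p(B(z,w))$ lies within $O(pw/K)$ of a known segment of length at most $4nw$. For large $K$, this distance is at most $\gamma w/2$. Cubes of radius $\gamma w$, centered along the segment at spacing at most $\gamma w$, prove the claim.

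**Sample count.** Put $J=\lceil2\ln h/\ln K\rceil$ and $\gamma=h^{-1/J}$. Then $J\le4\ln h/\ln K$ and $K^{-1/2}\le\gamma\le K^{-1/4}$.

Starting from $B(0,h)$, refine every cube for $J$ rounds. This covers $F^{Jp}(B(0,h))$ by at most $(6n)^Jh$ cubes of radius $1$. Inspect these final cubes and $B(0,1)$. For large $K$, the total number of inspections is at most

$$p\sum_{i<J}(6n/\gamma)^i+(6n/\gamma)^J+1\le3(6n)^Jh .$$

Each inspection uses $2^n+1$ samples. Since $h=2C_0\Lambda/K$ and $\Lambda/K\ge\sqrt K$, the total is at most $(\Lambda/K)^{1+C/\ln K}$.

**Execution.** We have $Jp=O(\ln\Lambda)=O(T/K)$, so $Jp<T$ for large $K$. Suppose a chunk starts at a point $x$ in an inspected cube $B(z,1)$, as the first chunk does. Apply $-F(z)-A(x-z)$, followed by zeros.

By (11), the first new state has norm at most $\tau$. All new states therefore lie in $B(0,h)$. The terminal state lies in $F^{Jp}(B(0,h))$, and hence in an inspected cube of radius $1$. The argument repeats for every chunk.

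All sample locations are bounded in terms of $\kappa,K,T$. The protocol is therefore bounded, including when it stops sampling early. This proves part 2 of Theorem 2. ∎

### C.3 Certification by ForeReach

We return to the unshifted $F$ and inputs. For our affine nominal model, ForeReach starts from the current state and computes

$$X_{j+1}=\operatorname{red}\big(MX_j\oplus\{u_j\}\oplus\mathcal E(X_j)\big).$$

Here $\oplus$ is the Minkowski sum. The envelope $\mathcal E(X)$ is the intersection, over sampled states $z$, of the boxes with center $r(z)$ and half-widths $\sup_{x\in X}L|x-z|$. The operator $\operatorname{red}$ is Girard's order reduction, as used by Huang et al., which preserves the interval hull.

Write $\|X\|=\sup_{x\in X}\|x\|$. The sample at the origin and the identity $W\mathbf 1=\lambda\mathbf 1$ give

$$\|X_{j+1}\|\le\lambda\|X_j\|+\|u_j+F(0)\|.$$

For a bounded protocol, all tubes therefore lie in one cube, independent of $r$, $x_0$, and the chunk.

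ForeReach has three checks. Its pairwise consistency check passes because the declaration is true. Its domain check passes for a box containing this cube, the samples, and the inputs, and such a box can be fixed once $F(0)$ is observed. Its clearance check passes when $R$ is large enough. This completes the proof of Theorem 2. ∎

### C.4 Proof of Corollary 1

The upper bounds are Theorem 2. For the lower bound, note that $K\ln\Lambda\le T\le2K\ln\Lambda$, and set

$$N_0=\frac{\Lambda}{4C_*K\ln^3\Lambda}.$$

If $\Lambda\ge CK^2\ln^4K$ with $C$ and then $K$ large, we have $N_0\ge T\ge\max\{4,1/\kappa\}$. For $1\le N\le N_0$, it follows that $N+T\le2N_0\le\Lambda$, and so

$$C_*T(N+T)\ln^2(N+T)\le4C_*KN_0\ln^3\Lambda=\Lambda .$$

Theorem 1 gives $N_\star(T)>N_0\ge T>K$.

For $T=\lfloor\alpha K\ln K\rfloor$, we have $\Lambda=(1+o(1))K^\alpha$, which gives the two asymptotic regimes. Finally, the boundaries $\Lambda=cK^2$ and $\Lambda=CK^2\ln^4K$ both correspond to $T=2K\ln K+O(K\ln\ln K)$. ∎
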